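# Size versus strength in cyclic group relaxations with typical right-hand sides

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of the strength of all cyclic group cuts a small linear program can retain. For a row with $k$ distinct coefficients in a group of order $n$, the exact flow formulation has $kn$ inequalities. For every $L\ge2$ we construct a relaxation with at most $kn/L+2n$ inequalities by combining scaled MIR cuts with a Fourier truncation of that formulation. For every non-negative objective, its integrality gap is $O(\log L)$ on all but any fixed fraction of the right-hand sides.

We then prove a matching lower bound for arbitrary linear relaxations, with auxiliary variables allowed. It applies when the coefficient set has polynomially small Fourier coefficients, as it does for the master polyhedron and for almost all rows with $k\ge n^{\Omega(1)}$. For these rows and $3n\le m\le kn/2$, the best gap that $m$ inequalities can guarantee on typical right-hand sides is $\Theta(\log(kn/m))$. In this sense, no relaxation of size $kn^{1-\Omega(1)}$ beats the scaled MIR cuts by more than a constant factor.

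**Keywords:** integer programming, mixed integer rounding, cyclic group polyhedra, extended formulations

## 1 Introduction

Many cutting planes for integer programs come from one row of a simplex tableau. Suppose that the entries of the row are multiples of $1/n$. If we drop the sign restriction on the basic variable and merge variables whose coefficients have equal fractional parts, we obtain the set

$$X(r)=\Big\{w\in \mathbb Z^S:\ \sum_{s\in S}s\,w_s\equiv r \pmod n,\quad w\ge0\Big\}.\tag{1}$$

Here $r\in\mathbb Z_n$ and $S\subseteq \mathbb Z_n$. We write $k=|S|$ and assume that $n\ge2$ and that $S$ generates $\mathbb Z_n$. The convex hull of $X(r)$ is a cyclic group polyhedron of Gomory [12], called the *master* polyhedron when $S=\mathbb Z_n\setminus\{0\}$. Its valid inequalities are called *group cuts*. Gomory and Johnson [13] showed how to extend them to continuous variables.

The simplest group cuts are the scaled mixed integer rounding (MIR) cuts [6]. With $\{\cdot\}$ denoting the fractional part, they are

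$$\sum_{s\in S}\min\Big\{\frac{\{ys/n\}}{\{yr/n\}},\ \frac{1-\{ys/n\}}{1-\{yr/n\}}\Big\}\,w_s\ \ge\ 1,\qquad y\in\mathbb Z_n,\ yr\not\equiv0.\tag{2}$$

There are fewer than $n$ of these. At the other extreme, the points of $X(r)$ correspond to walks from $0$ to $r$ in the digraph with arcs $(g,g+s)$. A flow formulation with $kn$ non-negative variables therefore captures all group cuts.

Dash, Günlük and Goycoolea [8] tested an intermediate class, the two-step MIR cuts. They found that on many MIPLIB instances no group cut from a tableau row is violated once the MIR tableau cuts have been added; see also [7]. Their separation LP has about $n^2/2$ constraints and was often too large to solve. They replaced it by lower bounds, one of which keeps on the order of $kn$ constraints. Fischetti and Saturni [11] compared MIR cuts with cuts interpolated from groups of small order.

These experiments raise a question that testing individual classes cannot settle. Can any linear program much smaller than the flow formulation do substantially better than the MIR cuts? We answer this for typical right-hand sides, up to constant factors in the gap, over the whole range of sizes between the two extremes.

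Earlier theory addresses different questions. Basu, Conforti, Di Summa and Zambelli [4] showed that the Gomory function is optimal for a volume criterion on single cuts. Averkov, Basu and Paat [1] studied how well lattice-free sets with few facets approximate corner polyhedra. Lower bounds for arbitrary formulations go back to [20] and [10]. For knapsack polytopes they are exponential in the square root of the number of items [19], and recently in the number of items [21]. Those results concern the number of variables, whereas we need the precise dependence on the group order and on the gap. The closest model for our lower bound is the theorem of Chan, Lee, Raghavendra and Steurer [5] that Sherali–Adams relaxations are optimal among polynomial-size linear programs for constraint satisfaction.

We state the results in Section 1.1. In Section 2 we truncate the flow formulation, and in Section 3 we show that the MIR cuts make up for most of what the truncation loses. In Section 4 we bound what one inequality of an arbitrary relaxation can contribute. In Section 5 we construct hard objective functions and complete the lower bound.

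### 1.1 Comparing small and large relaxations

A *relaxation of size $m$* is a polyhedron $Q_r\supseteq X(r)$ that is the projection of a system with at most $m$ linear inequalities. The numbers of variables and equations are unrestricted. For a family $Q=(Q_r)_{r\in\mathbb Z_n}$ of relaxations and $c\in\mathbb R^S_+$, let

$$z(c,r)=\min\{cw:w\in X(r)\},\qquad z_Q(c,r)=\inf\{cw:w\in Q_r\}.$$

For a fixed basis, the row coefficients and the reduced costs do not depend on the right-hand side of the integer program. We therefore fix $c$ and let $r$ vary. The *$\varepsilon$-gap* of $Q$ is the least $\rho\ge1$ such that, for every $c\ge0$,

$$z(c,r)\le\rho\, z_Q(c,r)\quad\text{for all but at most $\varepsilon n$ values of } r.$$

The exceptional values may depend on $c$.

**Theorem 1** *For every $\varepsilon\in(0,1/2)$ there is a constant $C$ with the following property. For all $n$, $S$ and $L\ge2$, there is an explicit family of relaxations of size at most $kn/L+2n$ with $\varepsilon$-gap at most $C\log L$. For $L=n$, it consists of the inequalities (2) and $w\ge 0$.*

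Write $e(\theta)=\exp(2\pi i\theta)$ and $\hat S(y)=\frac1k\sum_{s\in S}e(ys/n)$. We call $S$ *$\delta$-spread* if $|\hat S(y)|\le n^{-\delta}$ for all $y\not\equiv0$. The master set is $\frac12$-spread for $n\ge3$. By Hoeffding's inequality, a uniformly random set of size $k\ge n^{3\delta}$ is $\delta$-spread with probability at least $1-4n\exp(-n^\delta/4)$.

**Theorem 2** *For every $\delta\in(0,1]$ and $\varepsilon\in(0,1/2)$ there is a constant $C$ with the following property. Let $S$ be $\delta$-spread, let $\rho\ge2$, and let*

$$1\le m\le\max\{kn\,2^{-C\rho},\ n\rho^{-C}\}.$$

*For every family $Q$ of relaxations of size $m$, there is a vector $c\ge0$ such that $z(c,r)>\rho\,z_Q(c,r)$ for all but at most $\varepsilon n$ values of $r$.*

**Corollary 3** *Let $S$ be $\delta$-spread and let $3n\le m\le kn/2$. The best $\varepsilon$-gap of a family of relaxations of size $m$ is $\Theta(\log(kn/m))$, with constants depending only on $\delta$ and $\varepsilon$.*

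**Proof.** Apply Theorem 1 with $L=3kn/m$, and Theorem 2 with $\rho=C^{-1}\log_2(kn/m)$. If this $\rho$ is less than 2, use the fact that the gap is at least 1. ∎

Thus, for spread rows, the size needed for gap $\rho$ falls exponentially in $\rho$ until it is about $n$. It then stays at $n^{1-o(1)}$ for all gaps $n^{o(1)}$. The scaled MIR cuts have gap $O(\log n)$, and every family of size $kn^{1-\Omega(1)}$ has gap $\Omega(\log n)$. For the master polyhedron, even $n^{1.99}$ inequalities improve on the MIR guarantee by only a constant factor.

By duality, a class of cuts whose separation LP has $m$ constraints defines a relaxation of size at most $m+k+1$. Theorem 2 therefore also limits separation LPs. It does not limit a few cuts chosen by other means after $c$ is known. We have not optimized the constants, and we make no computational claims.

Below, $\mathbb T=\mathbb R/\mathbb Z$, and $\|\theta\|$ is the distance from $\theta$ to the nearest integer.

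## 2 Truncating the flow formulation

Interpolation [13] makes the group smaller by using piecewise linear functions on a coarse grid. We instead keep only the low frequencies of the flow conservation equations. In the dual this restricts the node potentials to a subspace, as in approximate dynamic programming [9]. Our subspace is invariant under translation, so no rounding error accumulates along a walk.

Let $D=\lfloor n/(2L)\rfloor$, and let $\Gamma\subset\mathbb T$ consist of the $2D+1$ multiples of $1/(2D+1)$. We use the Fejér kernel

$$\Phi(\theta)=\sum_{|y|\le D}\Big(1-\frac{|y|}{D+1}\Big)e(y\theta).$$

It has mean 1 and satisfies $0\le\Phi(\theta)\le 1/(4(D+1)\|\theta\|^2)$.

Define $Q_r$ as the set of $w$ that satisfy (2) and for which there are numbers $\pi_{s,\theta}\ge0$, for $s\in S$ and $\theta\in\Gamma$, such that

$$\sum_{\theta\in\Gamma}\pi_{s,\theta}=w_s\qquad(s\in S),\tag{3}$$

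$$\sum_{s,\theta}\pi_{s,\theta}\big(e(y(\theta+s/n))-e(y\theta)\big)=\Big(1-\frac{|y|}{D+1}\Big)\big(e(yr/n)-1\big)\qquad(|y|\le D).\tag{4}$$

Each equation in (4) stands for its real and imaginary parts. The number of inequalities is at most $k(2D+1)+n\le kn/L+2n$. If $L=n$, then $D=0$ and (3)–(4) only say that $w\ge0$.

**Lemma 4** *$Q_r$ contains $X(r)$.*

**Proof.** Arrange $w\in X(r)$ as a walk from $0$ to $r$. For each step from $g$ to $g+s$ and each $\theta\in\Gamma$, add $\Phi(\theta-g/n)/(2D+1)$ to $\pi_{s,\theta}$. For $|y|\le D$, orthogonality on $\Gamma$ gives

$$\frac1{2D+1}\sum_{\theta\in\Gamma}\Phi(\theta-g/n)\,e(y\theta)=\Big(1-\frac{|y|}{D+1}\Big)e(yg/n).$$

The case $y=0$ gives (3). The left-hand side of (4) telescopes along the walk to the right-hand side. ∎

For the rest of this section and the next, fix $c\ge0$ and write $d(g)=z(c,g)$. Then $d(0)=0$, the function $d$ is subadditive, and $d(g+s)\le d(g)+c_s$. Set

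$$\alpha=\frac{\varepsilon}{130L},\qquad R=\min\big\{R':\ |\{g:d(g)\le R'\}|\ge\alpha n\big\}.$$

We first show that the truncated equations recover the distance $R$ up to a factor of two.

**Lemma 5** *For all but at most $\varepsilon n/2$ values of $r$, every $w\in Q_r$ satisfies $cw\ge R/2$.*

**Proof.** Let $\lambda=8/(D+1)<16L/n$, and define

$$\psi(\theta)=\min\big(\{R\}\cup\{d(g):\|\theta-g/n\|\le\lambda\}\big).$$

Then $0\le\psi\le R$ and $\psi(\theta+s/n)-\psi(\theta)\le c_s$ for all $\theta$ and $s$. The convolution $\psi_1=\psi*\Phi$ inherits these inequalities and is a trigonometric polynomial of degree at most $D$. Let $\psi_2=\psi_1*\Phi$. Combining the equations (4) with the Fourier coefficients of $\psi_1$ as multipliers gives

$$cw\ \ge\ \sum_{s,\theta}\pi_{s,\theta}\big(\psi_1(\theta+s/n)-\psi_1(\theta)\big)\ =\ \psi_2(r/n)-\psi_2(0).$$

The kernel $\Phi$ has mass at most $1/8$ on $\|\theta\|>\lambda/2$. Hence $\Phi*\Phi$ has mass at least $3/4$ on $\|\theta\|\le\lambda$. As $\psi$ vanishes there, $\psi_2(0)\le R/4$.

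Suppose that no $g$ with $d(g)<R$ has $\|(r-g)/n\|\le2\lambda$. Then $\psi=R$ within distance $\lambda$ of $r/n$, so $\psi_2(r/n)\ge3R/4$ and $cw\ge R/2$. Fewer than $\alpha n$ elements have $d(g)<R$, and each excludes at most $4\lambda n+1\le65L$ values of $r$. ∎

## 3 Adding scaled MIR cuts

Lemma 5 is weak when $d$ is usually much larger than $R$. We show that the MIR cuts are strong in that case. The argument is a discrete relative of the Fourier proofs of lattice transference theorems [2]. We use only the following consequence of (2) and $w\ge0$:

$$\sum_{s\in S}\|ys/n\|\,w_s\ \ge\ \|yr/n\|\qquad(y\in\mathbb Z_n).\tag{5}$$

For $\zeta>0$, let $\varphi$ be the probability distribution on $\mathbb Z_n$ proportional to $\exp(-\max\{d(g)-R,0\}/\zeta)$. Define

$$\hat\varphi(y)=\sum_g\varphi(g)e(yg/n),\qquad Z(\zeta)=\sum_{y\in\mathbb Z_n}|\hat\varphi(y)|^4,\qquad h=\lceil12/\varepsilon\rceil.$$

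**Lemma 6** *If $Z(\zeta)\ge2h^2$, then for all but at most $\varepsilon n/2$ values of $r$, every $w\in Q_r$ satisfies $cw\ge\zeta/h$.*

**Proof.** We have $\varphi(g+s)\ge e^{-c_s/\zeta}\varphi(g)$. Let $\varphi^\circ(g)=\sum_{g'}\varphi(g')\varphi(g'+g)$. Applying this inequality to either factor shows that

$$e^{-c_s/\zeta}\le\varphi^\circ(g+s)/\varphi^\circ(g)\le e^{c_s/\zeta}.$$

Therefore $|\varphi^\circ(g+s)-\varphi^\circ(g)|\le(c_s/\zeta)\max\{\varphi^\circ(g),\varphi^\circ(g+s)\}$. The Fourier transform of $\varphi^\circ$ is $|\hat\varphi|^2$, so Parseval's identity gives

$$\sum_y|\hat\varphi(y)|^4\,|e(ys/n)-1|^2\ \le\ 2(c_s/\zeta)^2Z(\zeta).$$

At most $h^2$ elements of $\mathbb Z_n$ have order at most $h$, so the others contribute at least half of $Z(\zeta)$. Choose a random $y$ among those others, with probability proportional to $|\hat\varphi(y)|^4$. Since $|e(\theta)-1|\ge4\|\theta\|$, the Cauchy–Schwarz inequality gives $\mathbb E\|ys/n\|\le c_s/(2\zeta)$. Averaging (5) yields

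$$cw\ge2\zeta\ \mathbb E\|yr/n\|.$$

If $y$ has order greater than $h$, then $\|yr/n\|<1/h$ for at most a $3/h$ fraction of all $r$. By Markov's inequality, for all but a fraction $6/h\le\varepsilon/2$ of the $r$, we have $\|yr/n\|\ge1/h$ with probability at least $1/2$. For these $r$, $cw\ge\zeta/h$. ∎

For the opposite case we need Kneser's theorem [18, Chapter 4]. It states that if $A$ is a non-empty subset of a finite abelian group and $G$ is the stabilizer of the $j$-fold sumset $jA$, then $|jA|\ge j|A+G|-(j-1)|G|$.

**Lemma 7** *Let $b=8h^2$. If $Z(\zeta)\le2h^2$, then for every $r$ and every $w\in Q_r$,*

$$d(r)\le(4b+2)\big(R+\zeta\ln(4/\alpha)\big)+b^2\,cw.$$

**Proof.** Let $R_1=R+\zeta\ln(4/\alpha)$. The normalizing sum of $\varphi$ is at least $\alpha n$, so $\varphi$ has mass at most $1/4$ on $\{d>R_1\}$. Thus $\varphi*\varphi$ has mass at least $1/2$ on $A=\{g:d(g)\le2R_1\}$. Since $\sum_g(\varphi*\varphi)(g)^2=Z(\zeta)/n$, the Cauchy–Schwarz inequality gives $|A|\ge n/b$.

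Let $H$ be the subgroup generated by $A$. Its index is at most $b$. Let $j=2b+1$ and let $G\subseteq H$ be the stabilizer of $jA$. If $G\ne H$, then $A$ meets at least two cosets of $G$, because $0\in A$. Kneser's theorem would then give $|jA|\ge j|A|/2>n$. Hence $jA=H$, and $d\le(4b+2)R_1$ on $H$.

Now let $S'=\{s\in S:c_s\le b\,cw\}$, and let $i\le b$ be the index of the subgroup generated by $H$ and $S'$. Suppose that $r$ is outside this subgroup. Then (5) with $y=n/i$ gives $\sum_{s\notin S'}w_s\ge2/b$, and hence $cw>2cw$, which is impossible. So $r$ is congruent modulo $H$ to a sum of elements of $S'$. In a shortest such sum the partial sums are distinct modulo $H$. It therefore has fewer than $b$ terms and costs at most $b^2cw$. ∎

**Proof of Theorem 1.** The function $Z$ is continuous and tends to 1 as $\zeta\to\infty$. If $Z(\zeta)=2h^2$ for some $\zeta$, then Lemmas 5, 6 and 7 show that, for all but at most $\varepsilon n$ values of $r$ and all $w\in Q_r$,

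$$d(r)\le\Big((4b+2)\big(2+h\ln(520L/\varepsilon)\big)+b^2\Big)\,cw.$$

Otherwise $Z(\zeta)<2h^2$ for every $\zeta$. Letting $\zeta\to0$ in Lemma 7 and using Lemma 5 gives the same bound. ∎

## 4 Bounding the contribution of one inequality

A relaxation proves a bound on $cw$ by writing the difference as a non-negative combination of its slacks. We will attach signed weights to short solutions of (1) so that their weighted cost is small. In this section we show that, for a random objective, the weighted average of any one slack has a very small expected negative part. It will follow that many inequalities are needed.

Let $S$ be $\delta$-spread, fix $r$, and set

$$\beta=n^{-\delta},\qquad p=\lceil4/\delta\rceil,\qquad \ell=2p,\qquad t=5p.$$

Until the proof of Theorem 2, $C$ denotes a constant that depends only on $\delta$ and may change from line to line.

### 4.1 Short solutions

Let $\Omega=\{x\in S^t:\sum_jx_j\equiv r\}$, and let $P$ be the uniform distribution on $\Omega$. Each $x\in\Omega$ gives a point of $X(r)$ of cost $\sum_jc_{x_j}$.

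**Lemma 8** *The set $\Omega$ is non-empty, and the following hold.*

*(i) If $|J|\le2\ell$ and $\xi\in S^J$, then $|k^{|J|}P(x_J=\xi)-1|\le3n^{-3}$. In particular, $P(x_J=\xi)\le2k^{-|J|}$.*

*(ii) Let $v,v'\in\mathbb Z^t$ each have at most $\ell$ non-zero entries, all of absolute value at most $H$. If $|\operatorname{supp}v|\ge p$ and $\operatorname{supp}v'\not\subseteq\operatorname{supp}v$, then for all $b,b'$,*

$$P(vx\equiv b,\ v'x\equiv b')\le 2H(pH+1)/(kn).$$

**Proof.** If the $x_j$ are independent and uniform in $S$, then

$$\Pr(vx\equiv b)=\frac1n\sum_{y\in\mathbb Z_n}e(-yb/n)\prod_j\hat S(yv_j).$$

As $\beta^p\le n^{-4}$, a sum of $p$ or more coordinates takes each value with probability $(1\pm n^{-3})/n$. Since $t-2\ell=p$, conditioning on $\sum_jx_j\equiv r$ gives (i).

By (i), we may prove (ii) for independent coordinates at the cost of a factor of 2. Fix $p$ non-zero entries of $v$. At most $pH$ values of $y$ have $yv_j\equiv0$ for one of them, so $\Pr(vx\equiv b)\le(pH+1)/n$. Now take $j$ with $v_j=0\ne v'_j$. Given all other coordinates, $v'x\equiv b'$ holds for at most $H$ values of $x_j$. ∎

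### 4.2 Signed weights

Let $q,M\ge1$ be integers, let $\mathcal U=\{-M,\dots,M\}^q$, and let $K=|\mathcal U|\ge3$. Let

$$f(\theta)=\sum_{u\in\mathcal U}\hat f(u)e(u\theta)$$

be a real function on $\mathbb T^q$ with mean 1 and $f\ge1/K$. For a subspace $U\subseteq\mathbb R^q$, let $f_U$ be the part of this sum with $u\in U$. We call $f$ *flat* if $f_U\ge1-1/(2t)$ for every $U$ spanned by at most $2t$ vectors of $\mathcal U$.

For a row vector $\chi\in\mathbb Z_n^q$ and $x\in S^t$, put $\theta_j=\chi x_j/n\in\mathbb T^q$ and define

$$W(x,\chi)=\sum_{J\subseteq\{1,\dots,t\},\ |J|\le\ell}\ \prod_{j\in J}\big(f(\theta_j)-1\big).\tag{6}$$

Truncating a product density in this way is the pseudo-calibration idea of [3].

A *mode* is a $q\times t$ matrix $A$ with columns $A_j\in\mathcal U$, at most $\ell$ of which are non-zero. Its support is the set of indices of those columns. There are at most $K^t$ modes, and

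$$W(x,\chi)=\sum_A\Big(\prod_j\hat f(A_j)\Big)e(\chi Ax/n).\tag{7}$$

The coefficients have modulus at most 1, so $|W|\le K^t$. For a non-negative measure $\mu$ on $\Omega$ with total mass $|\mu|$, write

$$W(\mu,\chi)=\sum_x\mu(x)W(x,\chi),\qquad \hat\mu(A,\chi)=\sum_x\mu(x)e(\chi Ax/n).$$

Finally, let $\gamma=K^{-2t}/3$. The next lemma gives two situations in which the weights behave as if they were positive.

**Lemma 9** *Fix $\mu$, $\chi$ and $a\ge0$, and consider the modes with $|\hat\mu(A,\chi)|>\gamma a$. Suppose that either (i) their supports lie in one set $J$ with $|J|\le\ell$, or (ii) $f$ is flat and their columns span a space $U$ of dimension at most $2t$. Then*

$$W(\mu,\chi)\ge K^{-t}(|\mu|-a/3).$$

**Proof.** In case (i), the terms of (7) with support in $J$ add up to $\prod_{j\in J}f(\theta_j)\ge K^{-t}$.

In case (ii), let $\eta=1/(2t)$ and $g_j=f_U(\theta_j)-1+\eta\ge0$. The terms with all columns in $U$ add up to

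$$\sum_{|J|\le\ell}\prod_{j\in J}(g_j-\eta)=\sum_{|I|\le\ell}\Big(\prod_{j\in I}g_j\Big)\sum_{i=0}^{\ell-|I|}\binom{t-|I|}{i}(-\eta)^i.$$

Each inner sum alternates with decreasing terms, so it is at least $1-t\eta=1/2$. The total is therefore at least $1/2\ge K^{-t}$.

In both cases the remaining modes change $W(\mu,\chi)$ by at most $K^t\gamma a=K^{-t}a/3$. ∎

From now on $\chi$ is uniformly random. We will use the following form of Parseval's identity. If $\omega\in\mathbb Z^q$ and $\mu(\omega Ax\equiv b)\le a$ for all $b$, then for every $\chi$,

$$\frac1n\sum_{y\in\mathbb Z_n}|\hat\mu(A,\chi+y\omega)|^2\ \le\ \sum_b\mu(\omega Ax\equiv b)^2\ \le\ a|\mu|.\tag{8}$$

### 4.3 Decomposing a slack

Let $H=(2t+1)!\,M^{2t+1}\le K^C$. A *fiber* is a set $\{x\in\Omega:vx\equiv b\}$, where $v\in\mathbb Z^t\setminus\{0\}$ has at most $\ell$ non-zero entries, all of absolute value at most $H$.

We first split a measure into pieces that usually fall under case (i) of Lemma 9. The splitting rule is adapted from the blockwise-dense decompositions of [14, 15].

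**Lemma 10** *Let $0\le\mu\le P$ pointwise. We can write $\mu=\mu_0+\sum_{i\ge1}\mu_i$ with non-negative pieces, and choose sets $J_i$ of size at most $\ell$, so that $|\mu_0|\le E$ and, for every mode $A$,*

$$\sum_{i\ge1:\ \operatorname{supp}A\not\subseteq J_i}|\mu_i|\ \Pr_\chi\big(|\hat\mu_i(A,\chi)|>\gamma|\mu_i|\big)\ \le\ E.$$

*Here $E=K^C/n$ in general, and $E=K^C/(kn)$ if $\mu$ is supported on a fiber.*

**Proof.** We may assume that $\mu\neq0$ and $\sqrt\beta\le\gamma^2/2$. Indeed, if the latter fails then $kn\le n^2\le K^C$, and we take $\mu_0=\mu$.

First suppose that $\mu$ is supported on a fiber whose vector $v$ has at least $p$ non-zero entries. Take a single piece $\mu_1=\mu$, with $J_1=\operatorname{supp}v$. If $\operatorname{supp}A\not\subseteq J_1$, then some row $v'$ of $A$ has a non-zero entry outside $J_1$. By Lemma 8(ii), $\mu(v'x\equiv b')\le K^C/(kn)$ for all $b'$. Now use (8), with $\omega$ the unit vector selecting this row. By Markov's inequality, the probability in the statement is at most $K^C/(\gamma^2kn|\mu|)$, as required.

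In the remaining cases, let $J_0=\operatorname{supp}v$ for the statement about fibers, and $J_0=\emptyset$ for the general statement. Thus $|J_0|<p$. Starting with $\mu'=\mu$, choose $J\supseteq J_0$ with $|J|\le2\ell$ and $\xi\in S^J$ to maximize

$$(k\sqrt\beta)^{|J|}\,\mu'(x_J=\xi).$$

If $\mu'=0$ or $|J|>\ell$, stop and set $\mu_0=\mu'$. Otherwise, make the restriction of $\mu'$ to $\{x_J=\xi\}$ a piece with set $J$, subtract it from $\mu'$, and repeat. No pair $(J,\xi)$ produces two pieces, so the process ends.

When it ends, the maximum is at most $2\beta^{p}$, by Lemma 8(i). Comparing with the choice $J=J_0$ and summing over $\xi$ gives $|\mu_0|\le2\beta^{p-|J_0|/2}\le2n^{-2}$.

Now consider a piece $\mu_i$ of mass $a$, produced by $(J,\xi)$, and a mode $A$ with $\operatorname{supp}A\not\subseteq J$. Choose a row $v'$ of $A$ for which $I=\operatorname{supp}v'\setminus J$ is non-empty. Let $y$ be the corresponding coordinate of $\chi$, and fix the other coordinates. Since $x_J$ is constant on the piece,

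$$|\hat\mu_i(A,\chi)|=\big|\mathbb E_{\xi'\in S^I}\,G(\xi')\,e(y\,v'_I\xi'/n)\big|,$$

where $G$ does not depend on $y$ and $|G(\xi')|\le k^{|I|}\mu_i(x_I=\xi')$. Thus $\mathbb E|G|\le a$. The maximality of $(J,\xi)$ and Lemma 8(i) give

$$\Lambda:=\max|G|\le\min\{\beta^{-|I|/2}a,\ 2k^{-|J|}\}.$$

Let $Y$ be the set of $y$ with $|\hat\mu_i(A,\chi)|>\gamma a$. We bound $|Y|$ by the large values argument of Halász and Montgomery [17]. Multiply the above expectations by unit complex numbers to make them positive, add them over $Y$, and apply the Cauchy–Schwarz inequality. This gives

$$(|Y|\gamma a)^2\le a\Lambda\sum_{y,y'\in Y}\prod_{j\in I}|\hat S((y-y')v'_j)|\le a\Lambda\big(tM|Y|+\beta^{|I|}|Y|^2\big).$$

The last step holds because, for each $y$, at most $tM$ values of $y'$ make one of the arguments zero modulo $n$.

Since $\Lambda\beta^{|I|}\le a\sqrt\beta\le\gamma^2a/2$, we obtain $a|Y|\le2tM\Lambda/\gamma^2$. The piece therefore contributes at most $K^Ck^{-|J|}/n$ to the sum in the statement.

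There are at most $2^t$ sets $J$, and each is used by at most $k^{|J|}$ pieces. In the fiber case, $J$ contains $\operatorname{supp}v$ and $\xi$ satisfies the fiber equation, so each $J$ is used by at most $Hk^{|J|-1}$ pieces. This proves both bounds. ∎

When $f$ is flat, case (ii) of Lemma 9 lets us gain the factor $k$ for all measures.

**Lemma 11** *If $0\le\mu\le P$, then*

$$\mathbb E_\chi\max\{0,-W(\mu,\chi)\}\le K^C/n.$$

*If $f$ is flat, the bound improves to $K^C/(kn)$.*

**Proof.** In a decomposition from Lemma 10, call a piece $\mu_i$ *bad at $\chi$* if $i=0$, or if $|\hat\mu_i(A,\chi)|>\gamma|\mu_i|$ for some mode with $\operatorname{supp}A\not\subseteq J_i$. A bad piece has $W(\mu_i,\chi)\ge-K^t|\mu_i|$. By Lemma 9(i), every other piece has $W(\mu_i,\chi)\ge\frac23K^{-t}|\mu_i|$. The expected mass of the bad pieces is at most $(K^t+1)E$, which proves the first claim.

Now let $f$ be flat. Repeatedly remove from $\mu$ its restriction to a fiber of largest remaining mass. This gives $\mu=\nu_1+\nu_2+\cdots$, with masses $a_1\ge a_2\ge\cdots$ that are eventually zero. For $z=1,2,4,\dots$, define the *layer*

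$$\mu^z=\sum_{z\le i<2z}\nu_i.$$

Every fiber has $\mu^z$-mass at most $a_z$. Moreover, $|\mu^z|\le za_z$ and $\sum_zza_z\le2|\mu|$.

Call a mode *large* for this layer at $\chi$ if $|\hat\mu^z(A,\chi)|>\gamma za_z$. Call the layer *wide* at $\chi$ if the columns of its large modes span a space of dimension greater than $2t$. Decompose each $\nu_i$ by the fiber case of Lemma 10. Let $b_z(\chi)$ be the total mass of the bad pieces in the layer if it is wide, and 0 otherwise.

We use Lemma 9(ii) if the layer is not wide, and the estimates for pieces if it is. In both cases,

$$W(\mu^z,\chi)\ge K^{-t}\big(\tfrac23|\mu^z|-\tfrac13za_z\big)-2K^tb_z(\chi).$$

Summing over the layers gives

$$W(\mu,\chi)\ge-2K^t\sum_zb_z(\chi).\tag{9}$$

It remains to bound $\mathbb E\,b_z$. Let $\mathcal E$ be an event determined by the residues $\chi u$, for at most $2t$ vectors $u\in\mathcal U$. Let $A$ be a mode with a column $A_j$ outside their span. We claim that

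$$\Pr(\mathcal E\text{ holds and }A\text{ is large})\le\Pr(\mathcal E)/(\gamma^2z).\tag{10}$$

This is clear if $a_z=0$. Otherwise, choose a basis $u_1,\dots,u_d$ from the given vectors, and choose $d+1$ rows on which $[u_1,\dots,u_d,A_j]$ is non-singular. Define $\omega\in\mathbb Z^q$ by letting $\omega u$ be the determinant of $[u_1,\dots,u_d,u]$ on those rows.

The shift $\chi\mapsto\chi+y\omega$ preserves $\mathcal E$. Also, $\omega A$ is non-zero and its entries have absolute value at most $H$, so the sets $\{\omega Ax\equiv b\}$ are fibers. By (8), $A$ is large at $\chi+y\omega$ for a fraction at most $za_z^2/(\gamma za_z)^2$ of all $y$. Averaging over $\chi\in\mathcal E$ proves (10).

Next, let $A^0$ be any mode and let $\mathcal E$ be an event determined by $\chi A^0$. If the layer is wide, it has a large mode $A^1$ with a column outside the column span of $A^0$. It also has a large mode $A^2$ with a column outside the column span of $[A^0,A^1]$. Applying (10) twice and summing over the possible pairs gives

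$$\Pr(\mathcal E\text{ holds and the layer is wide})\le K^{2t}(\gamma^2z)^{-2}\Pr(\mathcal E).$$

The event that $A^0$ makes a given piece bad is of this form, and so is the certain event. The layer consists of $z$ measures $\nu_i$, so Lemma 10 gives

$$\mathbb E\,b_z\le K^{2t}(\gamma^2z)^{-2}\cdot z\,(K^t+1)\frac{K^C}{kn}\le\frac{K^C}{z\,kn}.$$

As $z$ ranges over powers of two, (9) completes the proof. ∎

## 5 Constructing hard objective functions

We need a function $f$ concentrated on a set $B$ whose sums of up to $T$ points cover little of the torus. To match Theorem 1, the flat version must have $K=2^{O(T)}$.

**Lemma 12** *For every sufficiently large integer $T$, depending only on $\delta$, there are two triples $(q,f,B)$, with $B\subseteq\mathbb T^q$ and with $f$ as in Section 4.2 for $M=T^6$, that satisfy the following.*

*(a) $f\ge1/T$ everywhere, and $f\le2/T$ outside $B$.*

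*(b) If $r$ has order at least $T$ in $\mathbb Z_n$, then $\chi r/n$ is a sum of at most $T$ points of $B$ with probability at most $5/T$.*

*For the first triple, $K\le T^7$. For the second, $K\le2^{CT}$ and $f$ is flat.*

**Proof.** Distances on $\mathbb T^q$ are taken in the maximum norm. Let $\kappa$ be the probability density proportional to $\prod_{i=1}^q\cos^{2M}(\pi\theta_i)$. Its frequencies lie in $\mathcal U$. Each factor has mean $\binom{2M}M4^{-M}\ge1/(2M+1)$ and is at most $\exp(-M\|\theta_i\|^2)$. Hence $\kappa\le Ke^{-T^2}$ at distance more than $T^{-2}$ from 0.

In both constructions $K\le2^{CT}$. For large $T$ it follows that $\kappa*\kappa\le1/T$ at distance more than $2T^{-2}$ from 0. Given a finitely supported probability measure $\nu$ on $\mathbb T^q$, set

$$F=\kappa*\nu,\qquad f=\frac1T+\Big(1-\frac1T\Big)F*F,$$

and let $B$ consist of the points within distance $2T^{-2}$ of the support of $\nu*\nu$. Then (a) holds.

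A sum of at most $T$ points of $B$ is within distance $2/T$ of a sum of at most $2T$ points in the support of $\nu$. If $r$ has order at least $T$, the coordinates of $\chi r/n$ are independent and uniform on a regular grid with at least $T$ points. So $\chi r/n$ is within distance $2/T$ of any given point with probability at most $(5/T)^q$. The first triple is obtained by taking $q=1$ and letting $\nu$ be the point mass at 0.

For the second triple, let $a$ be a large integer depending only on $t$, and set

$$d=12t+1,\qquad \eta=1/(2t),\qquad q=\lceil aT/\ln T\rceil,\qquad N=a^2T.$$

For large $T$ we have $K\le e^{7aT}$ and $(5/T)^q\le e^{-aT/2}$. Choose $d$ independent samples, each consisting of $N$ independent uniform points of $\mathbb T^q$. Let $\nu$ be the convolution of their empirical measures.

The number of sums of at most $2dT$ sample points is at most

$$\binom{dN+2dT}{2dT}\le(3a^2)^{2dT}.$$

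The probability in (b) is thus at most $(3a^2)^{2dT}e^{-aT/2}$, which is at most $e^{-T}$ when $a$ is large. So (b) holds for every choice of the samples.

It remains to show that some choice makes $f$ flat. Fix $U$ spanned by at most $2t$ vectors of $\mathcal U$. The function $F_U$ is the average of the translates of $F$ by the annihilator of $U\cap\mathbb Z^q$. It is therefore non-negative with mean 1, and the map $F\mapsto F_U$ does not increase $L^1$ distances.

We have $|U\cap\mathcal U|\le(2M+1)^{2t}$, and $\mathbb E|\hat\nu(u)|^2=N^{-d}$ for $u\ne0$. Hence, for large $T$,

$$\mathbb E\|F_U-1\|_1\le\big((3T^6)^{2t}N^{-d}\big)^{1/2}\le\eta/2.$$

The bounded differences inequality [16] states that a function of independent variables, which changes by at most $\Delta_i$ when variable $i$ changes, exceeds its mean by $s$ with probability at most $\exp(-2s^2/\sum_i\Delta_i^2)$. Replacing one of our $dN$ sample points changes $\|F_U-1\|_1$ by at most $2/N$. Therefore

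$$\Pr(\|F_U-1\|_1>\eta)\le\exp\big(-\eta^2a^2T/(8d)\big).$$

There are at most $K^{2t}\le e^{14atT}$ spaces $U$. For large $a$, some choice of the samples thus has $\|F_U-1\|_1\le\eta$ for all of them.

For such a choice, let $g=\max\{1-F_U,0\}$. Then $0\le g\le1$ and $\int g\le\eta/2$, so

$$F_U*F_U\ge(1-g)*(1-g)\ge1-\eta.$$

It follows that $f_U\ge1-\eta$. ∎

For either triple, define the objective

$$c^\chi_s=\begin{cases}1&\text{if }\chi s/n\in B,\\ T&\text{otherwise.}\end{cases}$$

It does not depend on $r$. A solution of cost less than $T$ is a walk with fewer than $T$ steps, all of cost 1. By Lemma 12(b), whenever $r$ has order at least $T$,

$$\Pr_\chi\big(z(c^\chi,r)<T\big)\le5/T.\tag{11}$$

We next show that a small relaxation rarely proves more than a constant bound.

**Lemma 13** *For every $r$ and every relaxation $Q_r$ of size $m\ge1$,*

$$\Pr_\chi\big(z_Q(c^\chi,r)\ge4t\big)\le K^Cm/n.$$

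*For the second triple, this probability is at most $K^C\big(1/n+m/(kn)\big)$.*

**Proof.** We may assume that $n$ exceeds a sufficiently large constant power of $K$, since otherwise the bounds are trivial. Call $\chi$ *regular* if $\chi u\not\equiv0$ for all non-zero $u\in\mathcal U$. This fails with probability at most $KM/n$. For regular $\chi$, the mean of $f(\chi s/n)$ over $s\in S$ differs from 1 by at most $K\beta$.

Fix a regular $\chi$, and first let the $x_j$ be independent and uniform in $S$. By (6), the conditional expectation of $W$ given $x_j$ differs from $f(\theta_j)$ by at most $K^C\beta$. By Lemma 12(a),

$$\mathbb E\big[(c^\chi_{x_j}-4)f(\theta_j)\big]\le-3(1-K\beta)+2.$$

When $(c^\chi_{x_j}-4)W$ is expanded using (6), each term involves at most $\ell+1$ coordinates. By Lemma 8(i), passing to the distribution $P$ changes its expectation by at most $K^Cn^{-3}$. Summing over $j$, we obtain

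$$\mathbb E_P\Big[\Big(\sum_jc^\chi_{x_j}-4t\Big)W(x,\chi)\Big]\le-t+K^C\beta\le-1.\tag{12}$$

We now use the slack factorization of Yannakakis [20]. For each $x\in\Omega$, fix a solution of the system defining $Q_r$ that projects to the corresponding point of $X(r)$. Let $\sigma_i(x)\ge0$ be the slack of inequality $i$ at that solution, and let $\sigma_0=1$. Discard the functions that vanish on $\Omega$, and scale the others to have maximum 1. These functions do not depend on $\chi$.

If $z_Q(c^\chi,r)\ge4t$, then LP duality gives multipliers $\lambda_i\ge0$ with

$$\sum_jc^\chi_{x_j}-4t=\sum_i\lambda_i\sigma_i(x)\qquad(x\in\Omega).$$

The left-hand side is at most $tT$, so each $\lambda_i\le tT$. If $\chi$ is also regular, (12) implies

$$1\le tT\sum_i\max\{0,-W(\sigma_iP,\chi)\}.$$

There are at most $m+1$ terms, and $0\le\sigma_iP\le P$. Lemma 11 and Markov's inequality give both claims. ∎

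**Proof of Theorem 2.** Let $T$ be the least integer that is large enough for Lemma 12 and satisfies $T\ge\max\{4t\rho,10/\varepsilon\}$. Then $T=O(\rho)$, where the constants now depend on $\delta$ and $\varepsilon$. Choose $r$ uniformly and independently of $\chi$. Its order is less than $T$ with probability at most $T^2/n$.

Let $C$ be the constant in the theorem. If $m\le n\rho^{-C}$, use the first triple. Then $K=\rho^{O(1)}$ and $1/n\le m/n\le\rho^{-C}$. If $m\le kn2^{-C\rho}$, use the second triple. Then $K=2^{O(\rho)}$ and $m/(kn)\le2^{-C\rho}$. Also $1/n\le2^{-C\rho/2}$, because $m\ge1$ and $k\le n$.

In either case, for $C$ large enough, $T^2/n$ and the bound of Lemma 13 add up to at most $\varepsilon/2$. Together with (11), this shows that

$$\rho\,z_Q(c^\chi,r)<4t\rho\le T\le z(c^\chi,r)$$

holds with probability at least $1-\varepsilon$. Hence there is one $\chi$ for which it holds for at least $(1-\varepsilon)n$ values of $r$. ∎
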